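# Solving the minority game via a primal-dual analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves the solution of the minority game that was obtained in 2000–2001 by the replica method and by generating functionals. The game has $N$ agents with two random strategies each, and $\alpha N$ histories that are drawn at random. For every learning rate $\Gamma$, including deterministic best response, we establish the phase transition at $\alpha_c=0.3374\ldots$. Below it, the market is unpredictable and no agent freezes. Above it, the predictability, the fraction of frozen agents and the distribution of time-averaged strategies converge to the predicted values. Above $\alpha_c$ we also prove the predicted volatility, exactly, for all $\Gamma$ below an explicit threshold that is at least $1$. The proofs treat the agents' mixed strategies as the dual iterates of stochastic gradient descent on a convex function, which is unbounded below precisely when the market is predictable.

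## 1 Introduction

In the minority game (Challet and Zhang, 1997), $N$ agents repeatedly bid $\pm1$ in response to one of $P$ public signals, called histories, and the minority side wins. Each agent owns two fixed random strategies and learns which one to use. The game is a standard model of competition among adaptive agents, and is the subject of two monographs (Challet et al., 2005; Coolen, 2005).

Simulations show a phase transition in $\alpha=P/N$ (Savit et al., 1999). For randomly drawn histories (Cavagna, 1999), Challet et al. (2000) located it at $\alpha_c=0.3374\ldots$ and gave closed formulas for the stationary state above $\alpha_c$. Heimel and Coolen (2001) and Coolen and Heimel (2001) recovered the transition by a dynamical method.

These derivations rely on the replica trick, on approximations of the dynamics, or on an assumption of ergodicity. To our knowledge, the solution has not been proved. We obtain the following results.

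- For every instance and every learning rate $\Gamma\in(0,\infty]$, the time averages of the game solve a least squares problem over the cube. The error bound depends on time through $t/P$, so it survives the limit $N\to\infty$ (cf. Theorem 1).

- For random strategies, the transition occurs at the predicted $\alpha_c$. The predictability, the fraction of frozen agents and the law of the time-averaged strategies take the predicted values (cf. Theorem 2).

- For $\alpha>\alpha_c$ and $\Gamma<4\max\{1,\alpha\}/(1+\sqrt\alpha)^2$, the volatility takes the predicted value, with no error term in $\Gamma$ (cf. Theorem 5). We do not determine the volatility for larger $\Gamma$.

Our approach comes from the work of Ji and Telgarsky (2019) on the implicit bias of gradient descent. They observed that descent on a function $\psi(Zw)$ induces mirror descent on a quadratic in the dual variable $\nabla\psi(Zw)$, and that the dual optimum gives the direction in which the primal iterates diverge. We use this correspondence in reverse. The agents run the dual iteration, and the hidden primal variable is the vector of accumulated bids. Predictability then plays the role of the squared margin, and freezing is the implicit bias.

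### 1.1 Related work

The learning rate was introduced by Cavagna et al. (1999). Challet et al. (2000) dropped the noise from the dynamics, noted that the predictability is then a Lyapunov function, and minimized it with replicas. Garrahan et al. (2000) argued that the noise is not negligible. Marsili and Challet (2001) approximated the game by a diffusion whose temperature is the volatility itself, and found a stationary law of product form. Their picture guides Section 4.

Dynamical mean field equations have been proved for several first-order methods over bounded horizons (Celentano et al., 2021). Paquette et al. (2022) justify a diffusion with a scalar temperature for stochastic gradient descent on least squares. Here the drift is nonlinear, possibly discontinuous, and the long-time limit is needed.

The dual view of diverging descent methods has since been developed by Sakabe (2026) and Doğan et al. (2026). At $\Gamma=\infty$, Theorem 1 is related to approachability (Blackwell, 1956) and herding (Welling, 2009). Section 3 uses Gordon's comparison, as Thrampoulidis et al. (2018) did for box-constrained least squares, and a Lindeberg argument in the manner of Korada and Montanari (2011). Lemma 6 adapts the concentration method of Guionnet and Zeitouni (2000).

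### 1.2 Model and assumptions

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Agent $i$ has two strategy tables $a_{i,+},a_{i,-}\in\{\pm1\}^P$ with scores $U_{i,+},U_{i,-}$. Round $t$ has three steps.

1. The agents independently choose $s_{t,i}\in\{\pm1\}$, with probability proportional to $\exp(\Gamma U_{i,s})$ for the choice $s$. If $\Gamma=\infty$ they take the higher score, breaking ties arbitrarily.
2. A history $\mu_t$ is drawn uniformly from $\{1,\dots,P\}$, independently of everything so far. The total bid is $A_t:=\sum_i a^{\mu_t}_{i,s_{t,i}}$.
3. Each score $U_{i,s}$ decreases by $a_{i,s}^{\mu_t}A_t/N$.

The *predictability*, the *volatility* and the time-averaged strategies are
$$H_t:=\frac1P\sum_{\mu}\Big(\frac Pt\sum_{j<t}A_j\mathbf 1[\mu_j=\mu]\Big)^2,\qquad V_t:=\frac1t\sum_{j<t}\mathbb E[A_j^2\mid\text{tables}],\qquad m_t:=\frac1t\sum_{j<t}s_j .$$
Let $p_{t,i}:=U_{i,+}-U_{i,-}$ at the start of round $t$. Agent $i$ is *frozen* if $\lim_t|p_{t,i}|/t>0$. Almost surely, such an agent eventually uses only one strategy.

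**Assumption 1.** The table entries are independent uniform signs, and $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. The rate $\Gamma$ is fixed, and $p_0$ is deterministic with $\|p_0\|_1=O(N)$.

To state the predicted solution, let $g$ be a standard Gaussian, and let $\zeta>0$ be the unique root of $\zeta^2+\mathbb E\min\{g^2,\zeta^2\}=\alpha$. Let $\nu$ be the law of $g/\zeta$ clipped to $[-1,1]$, and let $Q$ be its second moment, so that $\alpha=\zeta^2(1+Q)$. Set
$$\phi:=\Pr(|g|>\zeta),\qquad \gamma:=\frac{\alpha-(1-\phi)}{\zeta}=\zeta-\mathbb E(|g|-\zeta)_+ .$$
The last expression is strictly increasing in $\zeta$, hence in $\alpha$. It vanishes at $\zeta=0.4363\ldots$, which corresponds to $\alpha_c=0.3374\ldots$.

"With high probability" means with probability tending to $1$. Constants $c,C>0$ do not depend on $N$.

## 2 A primal-dual view of the game

Define $Z\in\mathbb R^{N\times P}$ and $b\in\mathbb R^P$ by
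$$Z_{i\mu}:=\frac{a^\mu_{i,+}-a^\mu_{i,-}}{\sqrt{2N}},\qquad O_{i\mu}:=\frac{a^\mu_{i,+}+a^\mu_{i,-}}{\sqrt{2N}},\qquad b_\mu:=\sum_iO_{i\mu}.$$
The normalized bid is then $\hat A_t:=A_t\sqrt{2/N}=(b+Z^\top s_t)_{\mu_t}$. Put $w_0:=0$ and $w_{t+1}:=w_t-\hat A_te_{\mu_t}$. The score update says exactly that $p_t=p_0+Zw_t$.

Let $\beta:=\Gamma/2$ and $\psi(p):=\beta^{-1}\sum_i\ln(2\cosh\beta p_i)$, with $\psi(p):=\|p\|_1$ when $\beta=\infty$. The conjugate $\psi^*$ has domain $[-1,1]^N$, where it takes values in $[-N\ln(2)/\beta,0]$. The conditional mean of $s_t$ is $q_t=\nabla\psi(p_t)$, read as a subgradient when $\beta=\infty$. With
$$F(w):=\psi(p_0+Zw)+\langle b,w\rangle,\qquad f(q):=\tfrac12\|b+Z^\top q\|^2,$$
the conditional mean increments are
$$\mathbb E_t[w_{t+1}-w_t]=-\tfrac1P\nabla F(w_t),\qquad \mathbb E_t[p_{t+1}-p_t]=-\tfrac1P\nabla f(q_t).$$
The game is therefore both stochastic gradient descent on $F$ and stochastic mirror descent on $f$.

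Fix a minimizer $\bar q$ of $f$ over $[-1,1]^N$. The residual $r:=b+Z^\top\bar q$ does not depend on this choice. Optimality gives $\bar q_i=-\operatorname{sign}(Zr)_i$ whenever $(Zr)_i\ne0$, so for all $q$ in the cube,
$$\langle Zr,q-\bar q\rangle=\sum_i|(Zr)_i|\,|q_i-\bar q_i|\ge0.\tag{1}$$

**Theorem 1.** *Fix any tables, any $p_0$ and any $\Gamma\in(0,\infty]$. Let $B:=2\|p_0\|_1+N\ln(2)/\beta$, let $R^2:=2\max_{[-1,1]^N}f$, and let $\tau:=t/P$. Then*
$$\mathbb E\Big\|\frac{w_t}{\tau}+r\Big\|^2\le\frac{2B+R^2}{\tau},\qquad \mathbb E\big\|Z^\top(m_t-\bar q)\big\|^2\le\frac{4(B+R^2)}{\tau}.$$
*Moreover, almost surely $H_t\to N\|r\|^2/(2P)$ and $p_t/t\to-Zr/P$.*

Three remarks are in order.

- The function $F$ is unbounded below exactly when $r\ne0$. The frozen agents are those with $(Zr)_i\neq0$, so they are determined by the tables alone.

- Ji and Telgarsky (2019) control the last dual iterate under a step size condition. Theorem 1 controls only averages, and in exchange needs no condition on $\Gamma$.

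- Under Assumption 1, we have $\|Z\|\to1+\sqrt\alpha$ and $\|b\|^2/P\to1$ in probability. Hence $B+R^2=O(N)$, and the relaxation time is a number of visits per history that does not grow with $N$.

### 2.1 Proof of Theorem 1

Let $v_t:=w_t+(t/P)r$ be the deviation from the ray given by the dual optimum. Then $v_{t+1}=v_t-(\hat A_te_{\mu_t}-r/P)$, and the vector in parentheses has conditional mean $Z^\top(q_t-\bar q)/P$. By (1) we have $\langle b+Z^\top q_t,r\rangle\ge\|r\|^2$, so
$$\mathbb E_t\big\|\hat A_te_{\mu_t}-r/P\big\|^2\le\mathbb E_t\hat A_t^2\le R^2/P.$$
Consider the dual Bregman distance
$$D(\bar q,q_t):=\psi^*(\bar q)-\psi^*(q_t)-\langle p_t,\bar q-q_t\rangle\ge0.$$
Since $Zv_t=p_t-p_0+(t/P)Zr$, inequality (1) gives
$$\langle Zv_t,q_t-\bar q\rangle\ge\langle p_t-p_0,q_t-\bar q\rangle= D(\bar q,q_t)+\psi^*(q_t)-\psi^*(\bar q)-\langle p_0,q_t-\bar q\rangle\ge-B.$$
Therefore $\mathbb E\|v_{t+1}\|^2\le\mathbb E\|v_t\|^2+(2B+R^2)/P$, and summing proves the first bound.

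Next, the vector
$$M_t:=\tau(b+Z^\top m_t)+w_t=\sum_{j<t}\big((b+Z^\top s_j)/P-\hat A_je_{\mu_j}\big)$$
is a martingale with $\mathbb E\|M_t\|^2\le\tau R^2$. The second bound follows from $\tau Z^\top(m_t-\bar q)=M_t-v_t$.

The Borel–Cantelli lemma gives $v_t/t\to0$ along the squares $t=k^2$, and bounded increments extend this to all $t$. The almost sure limits follow from $H_t=N\|w_t/\tau\|^2/(2P)$ and $p_t=p_0+Zw_t$. ∎

## 3 The dual optimum determines the phase transition

For $q\in\mathbb R^N$, let $\nu_q$ be the empirical law of its coordinates. Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 2.** *Let Assumption 1 hold, with any $\Gamma\in(0,\infty]$.*

1. *If $\alpha<\alpha_c$, then with high probability over the tables, almost surely $H_t\to0$ and no agent is frozen.*
2. *If $\alpha>\alpha_c$, the fraction of frozen agents converges to $\phi$ in probability. Moreover, along any sequence of times with $t/N\to\infty$, in probability,*
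$$\frac{H_t}N\to\frac{\gamma^2}{2\alpha}=\frac{1+Q}2\Big(1-\frac{1-\phi}\alpha\Big)^2,\qquad W_2(\nu_{m_t},\nu)\to0,\qquad\frac{\|m_t-\bar q\|^2}N\to0.$$

The ratio $t/N$ may grow at any speed, so the large-$N$ and long-time limits commute. The last limit says that $m_t$ forgets the initial scores, a property that the generating functional analysis assumes. The frozen fraction jumps from $0$ to $1-\alpha_c$ at the transition.

### 3.1 Proof of Theorem 2

By Theorem 1, it remains to describe the dual optimum.

**Lemma 3.** *Let Assumption 1 hold. If $\alpha<\alpha_c$, then $r=0$ with high probability. If $\alpha>\alpha_c$, then $\|r\|^2/N\to\gamma^2$ in probability, and for every $\epsilon>0$ there is $\epsilon'>0$ such that, with high probability:*

*(a) every $q\in[-1,1]^N$ with $f(q)\le f(\bar q)+\epsilon'N$ satisfies $W_2(\nu_q,\nu)\le\epsilon$ and $\|q-\bar q\|^2\le\epsilon N$;*

*(b) at most $(\phi+\epsilon)N$ indices have $(Zr)_i\ne0$, and at least $(\phi-\epsilon)N$ have $|(Zr)_i|>\epsilon'$.*

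We compare $f$ with a simpler objective. Let $h\sim\mathcal N(0,I_N)$ and
$$L(q):=\sqrt{\alpha(1+\|q\|^2/N)}-\langle h,q\rangle/N.$$
In this section, $o(1)$ terms tend to zero in probability. The next lemma is proved in Appendix A.

**Lemma 4.** *Let $\mathcal S_N\subset[-1,1]^N$ be deterministic closed sets, and let $c\ge0$. If $\min_{\mathcal S_N}L\ge c-o(1)$, then $\min_{\mathcal S_N}f/N\ge c^2/2-o(1)$. If the sets are convex and $\min_{\mathcal S_N}L\le c+o(1)$, then $\min_{\mathcal S_N}f/N\le c^2/2+o(1)$.*

*Proof of Lemma 3.* Let $q^\circ$ be $h/\zeta$ clipped to the cube. Then $W_2(\nu_{q^\circ},\nu)\to0$, and Gaussian integration by parts gives $\langle h,q^\circ\rangle/N\to(1-\phi)/\zeta$. Hence $L(q^\circ)\to\gamma$.

The first term of $L$ has Hessian at least $cI/N$ on the cube, and its gradient at $q^\circ$ is $(\zeta+o(1))q^\circ/N$. Uniformly on the cube, we thus have
$$L(q)\ge\gamma+\frac1N\sum_i(|h_i|-\zeta)_+|q_i-q_i^\circ|+\frac c{2N}\|q-q^\circ\|^2-o(1).\tag2$$

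Suppose $\alpha>\alpha_c$, so that $\gamma>0$. Lemma 4, applied to the whole cube, gives $f(\bar q)/N\to\gamma^2/2$.

For (a), apply Lemma 4 and (2) to $\{q:W_2(\nu_q,\nu)\ge\epsilon\}$. This proves the first claim. By convexity of $f$, that claim applies to each of $q$, $\bar q$ and $(q+\bar q)/2$, so their squared norms lie within $2\epsilon N$ of $QN$. The parallelogram law gives $\|q-\bar q\|^2\le16\epsilon N$, and we rescale $\epsilon$.

For (b), note that $(Zr)_i\ne0$ forces $|\bar q_i|=1$. The upper bound then follows from $\nu_{\bar q}\to\nu$ and $\nu(\{\pm1\})=\phi$.

For the lower bound, assume $\epsilon<\phi$. For $\delta\in(0,1)$, let $\mathcal S^\delta$ be the set of $q$ with $|q_i|>1-\delta$ for at most $(\phi-\epsilon)N$ indices. Choose $\eta>0$ with $\Pr(|g|>\zeta+\eta)\ge\phi-\epsilon/2$. By (2), we have $L\ge\gamma+\eta\delta\epsilon/2-o(1)$ on $\mathcal S^\delta$. Lemma 4 yields
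$$\min_{\mathcal S^\delta}f\ge f(\bar q)+(\gamma\eta\delta\epsilon/2-o(1))N.$$
Suppose fewer than $(\phi-\epsilon)N$ indices have $|(Zr)_i|>\epsilon'$. Multiplying all other coordinates of $\bar q$ by $1-\delta$ gives a point of $\mathcal S^\delta$, and increases $f$ by at most $(\epsilon'\delta+C\delta^2)N$. This is a contradiction once $\epsilon'$ and $\delta$ are small.

Finally, suppose $\alpha<\alpha_c$. For small $\delta>0$, the limit of $L((1-\delta)q^\circ)$ is negative. By Lemma 4, some $q\in[-1+\delta,1-\delta]^N$ has $\|b+Z^\top q\|=o(\sqrt N)$.

The matrix $\sqrt NZ$ has i.i.d. symmetric bounded entries of unit variance, and $\alpha<1$. For such matrices, with high probability $\|Zw\|_1\ge c\sqrt N\|w\|$ for all $w$ (Litvak et al., 2005). By duality, $Z^\top[-\delta,\delta]^N$ contains the ball of radius $c\delta\sqrt N$. The residual can therefore be cancelled inside the cube, and $r=0$. ∎

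*Proof of Theorem 2.* Part 1 and the claim about frozen agents follow from Lemma 3 and the almost sure limits in Theorem 1. When $t/N\to\infty$, the two bounds in Theorem 1 give $\|w_t/\tau+r\|^2/N\to0$ and $(f(m_t)-f(\bar q))/N\to0$. Lemma 3 then gives the three limits. ∎

## 4 Exact volatility with moderate learning rates

The volatility is not determined by time averages, since it involves correlations between agents. The prediction is that these correlations contribute nothing.

**Theorem 5.** *Let Assumption 1 hold, with $\alpha>\alpha_c$ and $0<\Gamma<4\max\{1,\alpha\}/(1+\sqrt\alpha)^2$. For every $\epsilon>0$,*
$$\lim_{T\to\infty}\limsup_{N\to\infty}\Pr\bigg(\Big|\frac{V_{\lfloor TP\rfloor}}N-\frac{\gamma^2}{2\alpha}-\frac{1-Q}2\Big|>\epsilon\bigg)=0.$$

Write $q=\nabla\psi(p_0+Zw)$ for the dual variable of $w$, and define
$$\omega(w)^2:=1-\frac{\|q\|^2}N,\qquad\sigma(w)^2:=\frac{\|\nabla F(w)\|^2}P+\omega(w)^2,\qquad\bar\sigma^2:=\frac{\gamma^2}\alpha+1-Q.$$
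We will show that $\sigma(w_t)$ is usually close to $\bar\sigma$, using the test function $\Phi:=(\sigma^2-\bar\sigma^2)^2$.

We first prove this for a diffusion with isotropic noise of strength $\bar\sigma$. We then show that only the average strength of the noise matters, and finally couple with the game. The first two steps use the following lemma, whose point is that the diagonal matrices and the set $I$ may depend on $Z$.

**Lemma 6.** *Under Assumption 1, the following hold in probability.*

*(a) For fixed $k$, uniformly over all products $G=\prod_{j\le k}Z^\top\Lambda_jZ$ with $\Lambda_j$ diagonal and $\|\Lambda_j\|\le1$,*
$$\frac1P\sum_\mu\Big|G_{\mu\mu}-\frac{\operatorname{tr}G}P\Big|\to0.$$

*(b) Let $I$ be a random set of rows with $|I|/N\to n\in(0,\alpha)$. Then $Z_IZ_I^\top$ has $o(N)$ eigenvalues below $(\sqrt\alpha-\sqrt n)^2/2$.*

We apply (b) to $I:=\{i:(Zr)_i=0\}$. Here $n=1-\phi$, which is less than $\alpha$ because $\gamma>0$.

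Let $\Pi$ be the orthogonal projection onto the range of $Z^\top$. We also use the standard estimates
$$\max_i|(ZZ^\top)_{ii}-\alpha|\to0,\qquad\big\|(Z_{i\mu}^2-\tfrac1N)_{i,\mu}\big\|\le \frac C{\sqrt N},\qquad\max_\mu\Pi_{\mu\mu}\le\frac{1+o(1)}{\max\{1,\alpha\}}.\tag3$$
Lemma 6 and (3) are proved in Appendix B.

By a diagonal argument, there are events $\mathcal G=\mathcal G_N$ of probability tending to $1$ on which Lemma 3, Lemma 6, (3), and the limits of $\|Z\|$ and $\|b\|^2/P$ hold with deterministic error terms. Unless stated otherwise, we fix tables in $\mathcal G$, and $\mathbb E$ refers to the dynamics. On $\mathcal G$:

- $\nabla F$ is $C$-Lipschitz, and $\|\nabla F\|\le C\sqrt N$;
- $\sigma_0\le\sigma\le C$, where $\sigma_0:=\gamma/(2\sqrt\alpha)$;
- $\omega$, $\sigma$ and $\Phi$ are $(C/\sqrt N)$-Lipschitz.

### 4.1 The diffusion with isotropic noise

Let $dX_\tau=-\nabla F(X_\tau)\,d\tau+\bar\sigma\,dW_\tau$, where $W$ is a Brownian motion and $X_0\sim\mathcal N(0,I_P)$. This process has no stationary law, because it escapes along $-r$. The dual Bregman distance takes the place of the energy.

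**Lemma 7.** *We have $\displaystyle\lim_{T\to\infty}\limsup_{N\to\infty}\,\sup_{\mathcal G}\frac1T\int_0^T\mathbb E\Phi(X_\tau)\,d\tau=0$.*

*Proof.* Let $\theta:=\bar\sigma^2/2$, let $u:=q-\bar q$, and let $\Lambda:=\beta\operatorname{diag}(1-q_i^2)$. As a function of $w$, the distance $D=D(\bar q,q)$ has gradient $Z^\top u=\nabla F-r$.

The drift is smooth and bounded with bounded derivatives. Hence $X_\tau$ has a smooth density $\rho$ with finite Fisher information, and its entropy $S$ obeys
$$\dot S=-\mathbb E\Delta F+\theta\,\mathbb E\|\nabla\ln\rho\|^2.$$
Put $J:=Z^\top u+\theta\nabla\ln\rho$. Itô's formula and integration by parts give
$$-\frac d{d\tau}\big(\mathbb ED-\theta S\big)=\mathbb E\|J\|^2+\mathbb E\langle Zr,u\rangle=:N\varepsilon(\tau).$$
Both terms are nonnegative, the second by (1).

We have $D\ge0$, and $\mathbb ED\le CN$ at time $0$. Also $S(T)-S(0)\le\frac P2\ln(\mathbb E\|X_T\|^2/P)\le CN\ln(2+T)$. Therefore
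$$\int_0^T\varepsilon(\tau)\,d\tau\le C\ln(2+T).\tag4$$

Since $F$ is convex, solutions driven by the same noise do not move apart. The martingale representation and the Gaussian Poincaré inequality then give, for Lipschitz $\varphi$,
$$\operatorname{Var}\varphi(X_\tau)\le(1+\bar\sigma^2\tau)\operatorname{Lip}(\varphi)^2.\tag5$$

Write $x\approx y$ if for each $\epsilon>0$ there is $\epsilon_0>0$, independent of $T$, with the following property: for all large $N$, we have $|x-y|\le\epsilon N$ at every $\tau\le T$ with $\varepsilon(\tau)\le\epsilon_0$. By (4), (5) and the boundedness of $\Phi$, it suffices to prove $N\,\mathbb E\sigma^2\approx N\bar\sigma^2$. We use three facts.

1. Since $\mathbb EJ=Z^\top\mathbb Eu$, we have $f(\mathbb Eq)-f(\bar q)\le N\varepsilon(\tau)$. Lemma 3(a) gives $\|\mathbb Eu\|^2\approx0$.

2. By (1) and Lemma 3(b), $\mathbb E\sum_{i\notin I}|u_i|\approx0$. For $i\notin I$ we also have $\Lambda_{ii}\le2\beta|u_i|$.

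3. For a fixed $K\in\mathbb R^{P\times N}$ with $\|K\|\le C$, Cauchy–Schwarz gives $\mathbb E\langle Ku,J\rangle\approx0$. After integration by parts, this reads
$$\mathbb E\,u^\top ZKu\approx\theta\,\mathbb E\operatorname{tr}(\Lambda ZK).\tag6$$

Taking $K=Z^\top$ in (6) and using (3), we get $\mathbb E\|Z^\top u\|^2\approx\alpha\theta\,\mathbb E\operatorname{tr}\Lambda$.

For a second choice of $K$, let $E_I$ be the coordinate projection onto $I$, and let $M:=E_IZZ^\top E_I$. Let $E'$ be the spectral projection of $M$ onto eigenvalues at least the threshold in Lemma 6(b). Take $K:=Z^\top E_IM^+E'$. Then $\|K\|\le C$, $E_IZK=E'$ and $K=KE_I$. By (6) and fact 2,
$$\mathbb E\|E'u\|^2\approx\theta\,\mathbb E\operatorname{tr}(\Lambda E').$$
The projection $E_I-E'$ has rank $o(N)$. Applying (5) along an orthonormal basis of its range gives $\mathbb E\|(E_I-E')u\|^2\le\|\mathbb Eu\|^2+o(N)$. Facts 1 and 2 now give $\mathbb E\|u\|^2\approx\theta\,\mathbb E\operatorname{tr}\Lambda$.

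Comparing the two choices shows that $\mathbb E\|Z^\top u\|^2\approx\alpha\,\mathbb E\|u\|^2$. Hence, in the expansion
$$\sigma^2=\frac{\|r\|^2+2\langle Zr,u\rangle+\|Z^\top u\|^2}P+1-\frac{\|\bar q\|^2+2\langle\bar q,u\rangle+\|u\|^2}N,$$
the terms quadratic in $u$ cancel in expectation. The linear terms are negligible in expectation, and the remaining terms converge to $\bar\sigma^2$. ∎

### 4.2 From the diffusion to the game

Give each history an independent Poisson clock of rate $1$, and attach an independent standard Gaussian mark to each ring.

Given $w$ and the history $\mu$, the bid $\hat A$ has mean $\nabla F(w)_\mu$ and variance $\omega_\mu^2:=\sum_iZ_{i\mu}^2(1-q_i^2)$. Its centered part is a sum of independent terms of size $O(N^{-1/2})$. By the Lindeberg central limit theorem, this part is within $o(1)$ of $\mathcal N(0,\omega_\mu^2)$ in $W_2$, uniformly in $w$ and $\mu$. By (3),
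$$\sum_\mu(\omega_\mu-\omega)^2\le\sum_\mu|\omega_\mu^2-\omega^2|=O(\sqrt N).$$
Using the quantile coupling, we can thus write the bid as a function $\hat A_\mu(w,g)$ of the mark $g$, so that
$$\sum_\mu\mathbb E_g\big(\hat A_\mu(w,g)-\tilde A_\mu(w,g)\big)^2=o(N),\qquad\text{where }\tilde A_\mu(w,g):=\nabla F(w)_\mu+\omega(w)g.\tag7$$
Let $w(\tau)$ be the game in which one round is played at each ring.

Fix a block length $\delta\le1$, and let $\kappa(x):=\bar\sigma/\max\{\sigma(x),\sigma_0\}$. On $\mathcal G$ this equals $\bar\sigma/\sigma(x)$. Starting from $x_0=y_0\sim\mathcal N(0,I_P)$, define
$$x_{k+1}:=x_k-\delta\nabla F(x_k)-\xi_k,\qquad y_{k+1}:=y_k-\delta\nabla F(y_k)+\bar\sigma\sqrt\delta\,g_k.$$
Here the $g_k$ are independent standard Gaussian vectors, and
$$\xi_{k,\mu}:=\kappa(x_k)\Big(\sum_g\tilde A_\mu(x_k,g)-\delta\nabla F(x_k)_\mu\Big),$$
where the sum runs over the marks of clock $\mu$ during $(k\delta,(k+1)\delta]$. Given $x_k$, the coordinates of $\xi_k$ are independent and centered. Their variances are unequal, but average to $\delta\bar\sigma^2$.

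**Lemma 8.** *For fixed $\delta$ and $k$, the expectation over the tables of $\mathbf 1_{\mathcal G}\,|\mathbb E\Phi(x_k)-\mathbb E\Phi(y_k)|$ tends to $0$.*

The proof is in Appendix B. The next lemma is the only place where the threshold on $\Gamma$ is used.

**Lemma 9.** *If $T/\delta$ is an integer, then with $C$ independent of $T$ and $\delta$,*
$$\frac1T\int_0^T\mathbb E\big(\sigma(w(\tau))-\bar\sigma\big)^2d\tau\le C\Big(\frac1T+\sqrt\delta+\frac\delta T\sum_{k<T/\delta}\mathbb E\Phi(x_k)\Big)+o(1).$$

*Proof.* The curve $z\mapsto(\tanh z,\operatorname{sech}z)$ has speed $\operatorname{sech}z$. By Cauchy–Schwarz,
$$(\tanh z-\tanh z')^2+(\operatorname{sech}z-\operatorname{sech}z')^2\le(z-z')(\tanh z-\tanh z').$$
For $\tau\in[k\delta,(k+1)\delta]$, write $w=w(\tau)$ and $\Theta:=\langle w-x_k,\nabla F(w)-\nabla F(x_k)\rangle$. Summing the last inequality over agents gives
$$d^2:=\|\nabla F(w)-\nabla F(x_k)\|^2+P(\omega(w)-\omega(x_k))^2\le\beta\big((1+\sqrt\alpha)^2+o(1)\big)\Theta.\tag8$$

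Define $x(\tau)$ like $x_{k+1}$, but with the block $(k\delta,\tau]$ and its length in place of the full block and $\delta$. Then $\mathbb E\|x(\tau)-x_k\|^2\le C\delta N$. Let $e:=w-x(\tau)$. Differences of gradients lie in the range of $\Pi$, so Dynkin's formula gives
$$\frac d{d\tau}\mathbb E\|\Pi e\|^2\le-2\,\mathbb E\Theta+C\sqrt\delta N+\mathbb E\sum_\mu\Pi_{\mu\mu}\,\mathbb E_g\big(\hat A_\mu(w,g)-\kappa(x_k)\tilde A_\mu(x_k,g)\big)^2.$$

Without the weights $\Pi_{\mu\mu}$, the last sum is at most $\big(d+\sqrt P\,|\sigma(x_k)-\bar\sigma|+o(\sqrt N)\big)^2$, by (7) and the triangle inequality. The hypothesis on $\Gamma$ says that $\beta(1+\sqrt\alpha)^2/\max\{1,\alpha\}<2$. By (3), (8) and Young's inequality,
$$\frac d{d\tau}\mathbb E\|\Pi e\|^2\le-c\,\mathbb E\Theta+CN\big(\sqrt\delta+\mathbb E\Phi(x_k)+o(1)\big).$$
Integrate this, using $\mathbb E\|e(0)\|^2=P$. The claim follows because $P(\sigma(w)-\sigma(x_k))^2\le d^2\le C\Theta$ and $(\sigma-\bar\sigma)^2\le\Phi/\bar\sigma^2$. ∎

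*Proof of Theorem 5.* The sequence $y_k$ is the Euler scheme for $X$. By Grönwall's inequality, $\mathbb E\|X_\tau-y_k\|^2\le C_T\delta N$ for $\tau\le T$ in block $k$. So the average of $\mathbb E\Phi(y_k)$ is within $C_T\sqrt\delta$ of the time average in Lemma 7.

Combine this with Lemmas 8 and 9, and let $N\to\infty$, then $\delta\to0$, then $T\to\infty$. We find that $T^{-1}\int_0^T\mathbb E\sigma(w(\tau))^2d\tau$ tends to $\bar\sigma^2$ in probability over the tables.

It remains to remove the clocks. If $n_T$ is Poisson with mean $PT$, then
$$\int_0^T\mathbb E\sigma(w(\tau))^2d\tau=\frac1P\sum_j\Pr(n_T>j)\,\mathbb E\sigma(w_j)^2=\frac1P\sum_{j<\lfloor TP\rfloor}\mathbb E\sigma(w_j)^2+o(1).$$
Finally, $\mathbb E_jA_j^2/N=\sigma(w_j)^2/2+o(1)$ by (3). ∎

## 5 Open problems

The volatility formula is predicted for all $\Gamma\le\infty$. Lemmas 7 and 8 hold for every finite $\Gamma$, so for finite $\Gamma$ the missing step is the stability of the feedback from the volatility to the noise, which Lemma 9 obtains by contraction. The volatility below $\alpha_c$, where simulations show a dependence on the initial scores, is also not covered here.

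A second question concerns the game in which the history records the most recent outcomes. The primal iteration is still coordinate descent on $F$, but the choice of coordinate then depends on the iterate.

## References

- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- A. Cavagna. Irrelevance of memory in the minority game. *Phys. Rev. E*, 1999.
- A. Cavagna, J. Garrahan, I. Giardina, D. Sherrington. Thermal model for adaptive competition in a market. *Phys. Rev. Lett.*, 1999.
- M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. Preprint, 2021.
- D. Challet, M. Marsili, R. Zecchina. Statistical mechanics of systems with heterogeneous agents: minority games. *Phys. Rev. Lett.*, 2000.
- D. Challet, M. Marsili, Y.-C. Zhang. *Minority Games*. Oxford, 2005.
- D. Challet, Y.-C. Zhang. Emergence of cooperation and organization in an evolutionary game. *Physica A*, 1997.
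- A. Coolen. *The Mathematical Theory of Minority Games*. Oxford, 2005.
- A. Coolen, J. Heimel. Dynamical solution of the on-line minority game. *J. Phys. A*, 2001.
- M. L. Doğan, K. Sakabe, M. Walter. Convex optimization on moment polytopes. arXiv:2609.06633, 2026.
- J. Garrahan, E. Moro, D. Sherrington. Continuous time dynamics of the thermal minority game. *Phys. Rev. E*, 2000.
- A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.
- J. Heimel, A. Coolen. Generating functional analysis of the dynamics of the batch minority game with random external information. *Phys. Rev. E*, 2001.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. arXiv:1906.04540, 2019.
- S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.
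- A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.*, 2005.
- M. Marsili, D. Challet. Continuum time limit and stationary states of the minority game. *Phys. Rev. E*, 2001.
- C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions. Preprint, 2022.
- K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618, 2026.
- R. Savit, R. Manuca, R. Riolo. Adaptive competition, market efficiency, and phase transitions. *Phys. Rev. Lett.*, 1999.
- C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- C. Thrampoulidis, W. Xu, B. Hassibi. Symbol error rate performance of box-relaxation decoders in massive MIMO. *IEEE Trans. Signal Process.*, 2018.
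- M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

## A Deferred proofs from Section 3

*Proof of Lemma 4.* Suppose first that the pairs $(O_{i\mu},Z_{i\mu})$ are independent with law $\mathcal N(0,I_2/N)$. Then $b+Z^\top q=Gx$, where $x=(1,q/\sqrt N)$ and $G$ is a standard Gaussian matrix.

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015) in the following form. For a compact set $\mathcal X$ and independent standard Gaussian vectors $g',h'$, let
$$Y:=\min_{x\in\mathcal X}\big(\|x\|\|g'\|-\langle h',x\rangle\big)_+.$$
Then $\Pr(\min_{\mathcal X}\|Gx\|<y)\le2\Pr(Y\le y)$. If $\mathcal X$ is convex, then also $\Pr(\min_{\mathcal X}\|Gx\|>y)\le2\Pr(Y\ge y)$. In our case $Y/\sqrt N=(\min_{\mathcal S_N}L)_++o(1)$, which proves the lemma for Gaussian pairs.

To transfer the result, take an $\epsilon$-net $\mathcal N$ of $\mathcal S_N$ in $\ell_\infty$, of size at most $(C/\epsilon)^N$. Set
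$$\Psi:=-\frac1{\lambda N}\ln\sum_{q\in\mathcal N}e^{-\lambda f(q)}.$$
In both models, $|\Psi-\min_{\mathcal S_N}f/N|\le C\epsilon+\ln(C/\epsilon)/\lambda$ with high probability. It therefore suffices to compare $\mathbb E\varphi(\Psi)$ for fixed $\epsilon$ and $\lambda$, and for $\varphi$ with three bounded derivatives.

Replace the $NP$ pairs one at a time. The first two moments agree, since $O_{i\mu}Z_{i\mu}=0$ in the binary model.

Let $\ell(q):=(b+Z^\top q)_\mu$. The third derivatives of $\varphi(\Psi)$ in the pair $(i,\mu)$ are at most $C_\lambda N^{-1}\langle1+|\ell|^3\rangle$, where $\langle\cdot\rangle$ is the Gibbs average on $\mathcal N$. By Chebyshev's association inequality, $\langle|\ell|^3\rangle$ can only increase when the factor $e^{-\lambda\ell^2/2}$ is removed from the Gibbs weights. The remaining weights do not involve column $\mu$, and $\ell(q)$ has bounded moments for each fixed $q$.

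Each replacement thus costs $O(N^{-5/2})$, and the total cost is $O(N^{-1/2})$. ∎

## B Deferred proofs from Section 4

*Proof of (3).* The first estimate is Hoeffding's inequality. The second is the usual norm bound for a matrix with independent centered entries $\pm1/N$.

The third is trivial for $\alpha\le1$. For $\alpha>1$, let $z$ be column $\mu$ of $Z$, and let $M_\mu:=ZZ^\top-zz^\top$. The least eigenvalue of $M_\mu$ is bounded below except with exponentially small probability. The Sherman–Morrison formula gives $\Pi_{\mu\mu}=y/(1+y)$ with $y=z^\top M_\mu^{-1}z$. By the Hanson–Wright inequality, $y-\operatorname{tr}M_\mu^{-1}/N\to0$ uniformly in $\mu$. Interlacing and the Marchenko–Pastur law give $\operatorname{tr}M_\mu^{-1}/N\to1/(\alpha-1)$. ∎

*Proof of Lemma 6.* For a diagonal $E\in\mathbb R^{P\times P}$ with $\|E\|\le1$, let $Y_E:=\operatorname{tr}(EG)/P$. Consider the convex set $\mathcal K:=\{\|Z\|\le2+\sqrt\alpha\}$, which has probability tending to $1$.

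On $\mathcal K$, the function $Z\mapsto Y_E$ is $(C/\sqrt N)$-Lipschitz in the Frobenius norm, and its Hessian has norm at most $C/N$. It is therefore the difference of the convex functions $Y_E+C\|Z\|_F^2/N$ and $C\|Z\|_F^2/N$, both $(C'/\sqrt N)$-Lipschitz. Extend both to all matrices, keeping these properties.

The entries of $Z$ are independent and of size $O(N^{-1/2})$. By Talagrand's convex concentration inequality, each extension deviates from its mean by more than $\epsilon$ with probability at most $Ce^{-c\epsilon^2N^2}$.

An $\epsilon$-net for $(E,\Lambda_1,\dots,\Lambda_k)$ has only $e^{O(N)}$ points, and on $\mathcal K$ the quantity $Y_E$ is $C$-Lipschitz in these matrices. A union bound gives
$$\sup_{E,\Lambda_1,\dots,\Lambda_k}\big|Y_E-\mathbb E[Y_E\mid\mathcal K]\big|\to0\quad\text{in probability}.$$

The columns of $Z$ are exchangeable, so $\mathbb E[Y_E\mid\mathcal K]=(\operatorname{tr}E/P)\,\mathbb E[Y_{\mathrm{Id}}\mid\mathcal K]$. Taking $E_{\mu\mu}=\operatorname{sign}(G_{\mu\mu}-\operatorname{tr}G/P)$ proves (a).

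For (b), take $E=\mathrm{Id}$ and let every $\Lambda_j$ be the coordinate projection onto $I$. The spectral moments of $Z_IZ_I^\top$ then have the same limits as for a deterministic set of the same size. The limiting law is Marchenko–Pastur, with lower edge $(\sqrt\alpha-\sqrt n)^2$. ∎

Lemma 8 needs a moment bound. From here on, constants may depend on $\delta$ and $k$.

**Lemma 10.** *Averaging over both the tables and the dynamics, $\mathbb E[\mathbf 1_{\mathcal G}\nabla F(x_k)_\mu^4]\le C$ for every $\mu$.*

*Proof.* Let $z$ be column $\mu$ of $Z$. Run the scheme a second time with the same randomness, but with $z$ and $b_\mu$ replaced by zero, and mark this run with primes.

The dual variable $q_k'$ is independent of $(z,b_\mu)$, so $Y_k:=b_\mu+\langle z,q_k'\rangle$ has a bounded fourth moment. Let $d_k:=\|Zx_k-Z'x_k'\|$. On $\mathcal G$, the vector
$$\nabla F(x_k)-\nabla F'(x_k')=Z^\top(q_k-q_k')+Y_ke_\mu$$
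has norm at most $Cd_k+|Y_k|$. The values of $\omega$ and $\kappa$ in the two runs differ by at most $C(d_k+|Y_k|)/\sqrt N$.

Each coordinate of $x_{k+1}-x_k$ is an affine function of a fresh Poisson count and a fresh sum of marks. The coefficient vectors of the two runs differ by at most $C(d_k+|Y_k|)$ in norm. Also, coordinate $\mu$ of $x'_{k+1}-x'_k$ has bounded moments. Minkowski's inequality gives
$$\mathbb E[\mathbf 1_{\mathcal G}d_{k+1}^4]\le C\big(1+\mathbb E[\mathbf 1_{\mathcal G}d_k^4]\big).$$
Since $d_0=\|z\||x_{0,\mu}|$, these moments are bounded by induction. The claim follows from $\nabla F'(x_k')_\mu=0$. ∎

*Proof of Lemma 8.* For $j<k$, let $U_j(z):=\mathbb E[\Phi(y_k)\mid y_{j+1}=z]$, and let $z_j:=x_j-\delta\nabla F(x_j)$. Telescoping gives
$$\mathbb E\Phi(x_k)-\mathbb E\Phi(y_k)=\sum_{j<k}\mathbb E\big[U_j(z_j-\xi_j)-U_j(z_j+\bar\sigma\sqrt\delta\,g_j)\big].$$
Fix $j$ and write $U=U_j$. This function is $(C/\sqrt N)$-Lipschitz.

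*Step 1: the Hessian has a nearly constant diagonal.* We claim that
$$\sup_z|\Delta U(z)|\le C,\qquad\sup_z\sum_\mu\big|\partial_\mu^2U(z)-\Delta U(z)/P\big|\to0.\tag9$$
Both bounds are preserved by averaging, so we may fix the later noise.

The Jacobian $\mathcal J_l$ of $z\mapsto y_l$ is a product of factors $\mathrm{Id}-\delta Z^\top\Lambda Z$, with $\Lambda$ diagonal and $\|\Lambda\|\le\beta$. By the chain rule, the Hessian of $z\mapsto\Phi(y_k)$ is
$$\mathcal J_k^\top\nabla^2\Phi\,\mathcal J_k-\delta\sum_{j<l<k}\mathcal J_l^\top Z^\top\operatorname{diag}\big(\partial_i^3\psi\cdot(Z\lambda_l)_i\big)Z\mathcal J_l .$$
Here $\lambda_l$ is the gradient of $\Phi(y_k)$ with respect to $y_{l+1}$, so $\|\lambda_l\|\le C/\sqrt N$. Moreover,
$$\nabla^2\Phi=2\nabla\sigma^2(\nabla\sigma^2)^\top+2(\sigma^2-\bar\sigma^2)\Big(\frac2P(Z^\top\Lambda Z)^2+Z^\top\Lambda'Z\Big),$$
with $\Lambda'$ diagonal and $\|\Lambda'\|_F\le C/\sqrt N$.

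The rank-one term contributes trace norm $O(1/N)$. Apart from it, $N$ times the Hessian is a bounded linear combination of products $\prod Z^\top\Lambda_lZ$ with diagonal $\Lambda_l$. In each product, at most one $\Lambda_l$ is not bounded in operator norm, and that one has Frobenius norm at most $C\sqrt N$. Each product thus has trace norm at most $CN$, which is the first bound in (9).

For the second bound, remove the entries larger than a level $a$ in absolute value from the exceptional matrix. This changes the product by at most $CN/a$ in trace norm, which bounds the $\ell_1$ norm of the change in its diagonal. Apply Lemma 6(a) to the remainder, and let $a\to\infty$.

*Step 2: truncation.* Condition on $x_j$. Clip each coordinate of $-\xi_j$ to $[-a,a]$, recenter it, and add an independent $\mathcal N(0,a^{-2})$ variable. Call the result $\eta$. Then
$$\frac1P\,\mathbb E\|\eta+\xi_j\|^2\le\frac C{a^2}\Big(1+\frac1P\sum_\mu\nabla F(x_j)_\mu^4\Big).$$
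If $\varsigma^2$ is the average variance of the coordinates of $\eta$, then $(\varsigma-\bar\sigma\sqrt\delta)^2$ obeys the same bound. By Lemma 10 and the Lipschitz property of $U$, replacing $-\xi_j$ by $\eta$ and $\bar\sigma\sqrt\delta$ by $\varsigma$ costs at most $C/a$ on average.

*Step 3: interpolation.* Let $\rho_\mu$ be the density of $\eta_\mu$, and let
$$\chi_\mu(x):=\rho_\mu(x)^{-1}\int_x^\infty y\rho_\mu(y)\,dy$$
be its Stein kernel. It satisfies $\mathbb E[\eta_\mu\varphi(\eta_\mu)]=\mathbb E[\chi_\mu(\eta_\mu)\varphi'(\eta_\mu)]$, and in particular $\mathbb E\chi_\mu(\eta_\mu)=\operatorname{Var}\eta_\mu$.

These kernels are bounded by a constant $C_a$. Indeed, $\rho_\mu$ is bounded below on $[-2a-1,2a+1]$. For $x\ge2a+1$ and $y\ge0$ we have $\rho_\mu(x+y)\le\rho_\mu(x)e^{-a^2y(x-2a)}$, and the other tail is symmetric.

For $\vartheta\in(0,1)$, integration by parts gives
$$\frac d{d\vartheta}\,\mathbb EU\big(z_j+\sqrt\vartheta\,\eta+\sqrt{1-\vartheta}\,\varsigma g_j\big)=\frac12\,\mathbb E\sum_\mu\big(\chi_\mu(\eta_\mu)-\varsigma^2\big)\partial_\mu^2U .$$
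By (9), the absolute value of the right side is at most
$$C_a\,o(1)+C\,\mathbb E\Big|\frac1P\sum_\mu\chi_\mu(\eta_\mu)-\varsigma^2\Big|.$$
By independence, the last expectation is at most $C_a/\sqrt P$. Letting $N\to\infty$ and then $a\to\infty$ completes the proof. ∎
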